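# Learning Polynomial Threshold Functions with Tsybakov Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether polynomial threshold functions (PTFs) of constant degree can be learned efficiently, to arbitrary accuracy, under Massart or Tsybakov noise. Beyond degree one, the best previous bound came from agnostic learning and was $d^{\mathrm{poly}(1/\epsilon)}$, even for Gaussian marginals and constant Massart noise.

We give the first polynomial-time algorithms. Under every log-concave distribution, we learn any PTF whose polynomial is orthogonal to the polynomials of lower degree, and any PTF whose polynomial has mean zero and is far from reducible. Under the Gaussian distribution, mean zero can be relaxed to constant balance, and every balanced quadratic is learnable in time $d^{O(\log(1/\epsilon))}$. Statistical Query lower bounds show that the last bound is tight, and that dropping either balance or irreducibility in general forces complexity $d^{\mathrm{poly}(1/\epsilon)}$.

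The algorithm feeds sum-of-squares reweighting certificates to online gradient descent. Its analysis shows that some iterate errs essentially only where an approximate divisor of the target is negative.

## 1 Introduction

### 1.1 Background and Motivation

A degree-$k$ PTF is a function $f(x)=\mathrm{sign}(p^*(x))$, where $p^*$ is a nonzero real polynomial of degree at most $k$. PTFs are the basic nonlinear extension of halfspaces, and they are the classifiers used by polynomial kernel methods. Without noise they are learnable by linear programming. We study them in the following model [Tsy04].

**Definition 1.1 (Learning PTFs with Tsybakov Noise).** Let $\alpha\in(0,1)$ and $A\ge1$. An example $(x,y)$ has $x\sim\mu$. Its label is $-f(x)$ with probability $\eta(x)\le 1/2$, and $f(x)$ otherwise. The unknown function $\eta$ satisfies
$$\Pr[\eta(x)\ge 1/2-t]\le A\,t^{\alpha/(1-\alpha)}\qquad\text{for } 0<t\le 1/2 .$$
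An algorithm *learns $f$ to accuracy $\epsilon$* if, with probability at least $9/10$, it outputs $h$ with $\mu(h\ne f)\le\epsilon$.

Massart noise, where $\eta(x)\le\eta<1/2$, is covered by $\alpha=1/2$ and $A=2/(1-2\eta)$.

For origin-centered halfspaces and log-concave $\mu$, polynomial-time learners are known under both Massart noise [DKTZ20a] and Tsybakov noise [DKKTZ21]. Writing a PTF as a halfspace over monomials does not help, because the vector of monomials is far from log-concave. To our knowledge, the following question was open for every $k\geq 2$, even with Gaussian marginals and constant Massart noise:

> Can degree-$k$ PTFs be learned to accuracy $\epsilon$ in time $\mathrm{poly}(d,1/\epsilon)$?

### 1.2 Our Contributions

We show that the answer is negative for Statistical Query (SQ) algorithms in the worst case, and positive once one algebraic obstruction is excluded. Throughout, $k$ and $\alpha$ are fixed, and all constants, including the degree of $\mathrm{poly}(\cdot)$, may depend on them. We write $\|u\|$ for the norm in $L_2(\mu)$.

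**Definition 1.2 (Divisors and Balance).** A polynomial $b$ is a *$\sigma$-divisor* of $p^*$ if $\|p^*-gb\|\le\sigma\|p^*\|$ for some real polynomial $g$ with $\deg g+\deg b\le k$. We call $p^*$ *$\sigma$-irreducible* if in every such pair $g$ or $b$ is constant. We call $f$ *$\gamma$-balanced* if it takes each value with probability at least $\gamma$.

**Theorem 1.3 (Log-Concave Marginals).** *Let $\mu$ be an unknown isotropic log-concave distribution on $\mathbb R^d$. Then $f$ can be learned to accuracy $\epsilon$, with a degree-$k$ PTF as output,*

- *(a) in time $\mathrm{poly}(d,A,1/\epsilon)$, if $p^*$ is orthogonal in $L_2(\mu)$ to all polynomials of degree less than $k$;*
- *(b) in time $\mathrm{poly}(d,A,1/\sigma,1/\epsilon)$, if $\mathbf E[p^*]=0$ and $p^*$ is $\sigma$-irreducible.*

For $k=1$, class (a) is exactly the origin-centered halfspaces. Under the Gaussian distribution it includes $x^\top Qx-\mathrm{tr}\,Q$ for every $Q$, and every homogeneous multilinear polynomial. The irreducibility in (b) holds in the sense of smoothed analysis: a random perturbation of inverse-polynomial size gives $1/\sigma=\mathrm{poly}(d)$ (Lemma A.2).

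**Theorem 1.4 (Gaussian Marginals).** *Let $\mu=N(0,I_d)$ and let $f$ be $\gamma$-balanced. Then $f$ can be learned to accuracy $\epsilon$, with a degree-$k$ PTF as output,*

- *(a) in time $d^{\mathrm{poly}(A/\gamma)}\,\mathrm{poly}(1/\sigma,1/\epsilon)$, if $p^*$ is $\sigma$-irreducible;*
- *(b) in time $d^{\mathrm{poly}(A/\gamma)+O(\log(A/\epsilon))}$, if $k=2$.*

Theorem 4.2 gives a guarantee for every PTF, with an error term determined by its divisors.

**Theorem 1.5 (SQ Lower Bounds).** *Fix a Massart rate $\eta\in(0,1/2)$, let the marginal be the standard Gaussian on $\mathbb R^{d+1}$, and let $\epsilon$ be small enough. For each class below, if $m\le d^{1/3}$, then an SQ algorithm that learns the class to accuracy $\epsilon$ makes $2^{\Omega(\sqrt d)}$ queries or a query of tolerance $d^{-\Omega(m)}$.*

1. *Quadratics that are $\frac13$-irreducible, with $m=\Theta(\epsilon^{-1/4})$.*
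2. *Cubics that have mean zero and are $\frac12$-balanced, with $m=\Theta(\epsilon^{-1/2})$.*
3. *Quadratics that have mean zero and are $\frac12$-balanced, with $m=\Theta(\log(1/\epsilon))$.*

Thus neither hypothesis can be removed from Theorem 1.3(b) or from Theorem 1.4(a). Theorem 1.4(b) has the right dependence on $\epsilon$, and it does not extend to cubics.

Our results have two limitations. First, the exponents involve a constant, depending only on $k$, that comes from a compactness argument and is not explicit. Second, for balanced targets of nonzero mean under non-Gaussian marginals, we need an initial hypothesis of constant accuracy (Theorem 4.2).

### 1.3 Overview of Techniques

We start from the framework of Diakonikolas, Kontonis, Tzamos and Zarifis [DKTZ20b]. The target satisfies $\mathbf E[F(x)\,y\,p^*(x)]\ge0$ for every $F\ge0$. They refute a bad halfspace with a weight $F$ that is a squared polynomial restricted to a band, and they pass these refutations to online gradient descent. Their construction takes place in the plane spanned by the candidate and the target. Two polynomials have no such plane, and Theorem 1.5 shows that for some bad candidates no refutation can be found efficiently with statistical queries.

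Our first step is to ask less of a certificate. Gradient descent does not need the candidate $p$ to have negative reweighted correlation with the labels. It only needs $p^*$ to have larger correlation than $p$. We weight by squares of the functions $q/|p|^D$, with $q$ of constant degree, and combine them using the inverse of the candidate's own correlation matrix. This makes progress whenever *some* $q$ gives $p^*$ a much larger correlation than $p$. Taking $q=(p^*)^D$, we find that at some iterate the ratio $|p^*/p|$ is polynomially bounded outside a tiny set.

The second step explains what a bounded ratio means. Write $p^*/p=b/a$ in lowest terms. If $a$ changed sign, the ratio would have a pole along a hypersurface, and isoperimetry would give its neighborhood noticeable mass. So $a$ has constant sign, and $p$ errs exactly where the divisor $b$ is negative. We need this argument to hold approximately, in any dimension, with only polynomial losses. For that we work in the ring of polynomials modulo errors smaller than every inverse polynomial, and show that it has unique factorization.

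It remains to rule out a nontrivial divisor $b$. Orthogonality or irreducibility does this directly. For balanced quadratics, $b$ may be affine, and a certificate of logarithmic degree refutes it. The obstruction is real for $p^*=x_0(x_1^2-r^2)$. The candidate $p=x_0$ has bounded ratio and errs only on a thin slab, which the noise can hide.

### 1.4 Related Work

The closest works concern halfspaces. We take the reweighting certificate, the reduction to online optimization and the idea behind our tail certificate from [DKTZ20b]. The algorithm of [DKKTZ21] runs in polynomial time for Tsybakov halfspaces. It also divides by the candidate's value, through a perspective projection, and then searches for a certifying direction. For Gaussian halfspaces of bias $\gamma$ with constant Massart noise, [DKKTZ22] prove algorithmic and SQ bounds of $d^{\Theta(\log(1/\gamma))}$. Item 3 of Theorem 1.5 is essentially their lower bound with the label multiplied by an independent sign.

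Gaussian PTFs can be learned agnostically to error $\mathrm{OPT}+\epsilon$ in time $d^{O(k^2/\epsilon^4)}$ [KOS08, Kan11]. This was recently improved to $d^{\tilde O(k^2/\epsilon^2)}$ [PSW26], which nearly matches the agnostic SQ lower bound [DKPZ21]. In polynomial time, [DKS18] reach error $O(\mathrm{OPT}^{c})$ for a small constant $c$ under log-concave marginals, and [DKKLZ24] reach $O(\mathrm{OPT}^{1-c})$ under the Gaussian. The distribution-free Massart learner of [DGT19] reaches error $\eta+\epsilon$. None of these polynomial-time guarantees recovers the target to arbitrary accuracy.

The Massart lower bounds of [DK22, NT22] also pass through PTFs, but with specially constructed non-Gaussian marginals. Like them, we follow the moment-matching method of [DKS17].

Our factorization argument uses a criterion of Erman, Sam and Snowden [ESS19], and follows their use of ultraproducts to get bounds independent of the number of variables. Discarding superpolynomially small quantities is the construction behind Robinson's asymptotic numbers.

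## 2 Preliminaries

Unless stated otherwise, $\mu$ is isotropic and log-concave on $\mathbb R^d$ with $d\ge2$, and $\mu$ also denotes its density. We write $|z|$ for the Euclidean norm. Let $\mathcal P_\ell$ be the polynomials of degree at most $\ell$, and $m_\ell(x)$ the vector of their monomials. We identify a polynomial $u$ with its coefficient vector, whose Euclidean norm is $\|u\|_c$. We normalize $\|p^*\|_c=1$.

Put $\beta(x)=1-2\eta(x)$, so that $\mathbf E[y\mid x]=\beta(x) f(x)$. Put $\mathrm{err}(h)=\Pr[h(x)\ne y]$ and $\mathrm{OPT}=\mathrm{err}(f)$. We use real arithmetic, and treat eigendecomposition and projection onto an explicit convex set as polynomial-time operations.

**Fact 2.1.**

- *(a) [CW01] For any log-concave distribution and $0\neq u\in\mathcal P_\ell$, we have $\Pr[|u|\le t\|u\|]\le O(\ell)\,t^{1/\ell}$. In particular, $\|u\|=O_\ell(\mathbf E|u|)$.*
- *(b) [LV07] Every monomial of degree at most $\ell$ has $L_2(\mu)$ norm $O_\ell(1)$.*
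- *(c) [LV07, Theorem 5.14] If $|z|\le1/9$, then $\mu(z)\ge2^{-9d}\sup\mu$.*
- *(d) [KLS95, LV07] If $S_1,S_2,S_3$ is a measurable partition of $\mathbb R^d$, then $\mu(S_3)\ge\Omega(d^{-1/2})\,\mathrm{dist}(S_1,S_2)\,\mu(S_1)\mu(S_2)$.*

The next three lemmas are proved in Appendix A.

**Lemma 2.2.** *For each $\ell$ there is a constant $c_\ell$ such that $d^{-c_\ell}\|u\|_c\le\|u\|\le d^{c_\ell}\|u\|_c$ for all $u\in\mathcal P_\ell$.*

**Lemma 2.3 (Crossing Segments).** *Suppose $s\le\mu(S)\le1-s$. There are a random vector $Y$ and a fixed vector $v$, with $|v|\le1$, such that $Y+tv$ has density at most $2\mu$ for every $t\in[0,1]$, and*
$$\Pr[Y\in S,\ Y+v\notin S]\ge\Omega(s^3/d^3).$$

**Lemma 2.4.** *Every measurable $S$ satisfies $\mathbf E[\beta\mathbf 1_S]\ge(\mu(S)/2A)^{2/\alpha}$. Consequently, if $s=\mu(h\ne f)$, then $(s/2A)^{2/\alpha}\le\mathrm{err}(h)-\mathrm{OPT}\le s$.*

## 3 Certifying Non-Optimality

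Assign to each candidate $p\in\mathcal P_k$ a feature map $\phi_p:\mathbb R^d\to\mathbb R^N$. For $u\in\mathcal P_k$, define
$$\mathbf M_p(u)=\mathbf E\big[y\,u(x)\,\phi_p(x)\phi_p(x)^\top\big].$$
This matrix is linear in $u$. Its quadratic form at $z$ is the correlation of $u$ with the label under the weight $\langle z,\phi_p\rangle^2$. The observation of [DKTZ20b] takes the following form.

**Fact 3.1.** $\mathbf M_p(p^*)=\mathbf E[\beta\,|p^*|\,\phi_p\phi_p^\top]\succeq0$.

**Definition 3.2.** For a parameter $\lambda\in(0,1]$, the candidate $p$ is *dominant* if
$$\mathbf M_p(p^*)\preceq4N\big(\mathbf M_p(p)+\lambda I\big).$$

Sections 3.1 and 3.2 show that a dominant candidate is correct up to a divisor. Section 3.3 shows that any other candidate yields a useful gradient.

### 3.1 Polynomials with a Bounded Ratio

The following is our main structural result.

**Theorem 3.3 (Bounded Ratio Implies a Common Factor).** *For each $k$ there is a constant $C$ with the following property. Let $2\le d\le L$, and let $p,p^*\in\mathcal P_k$ satisfy $\|p\|_c\le1=\|p^*\|_c$ and*
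$$\mu\big(|p^*|\ge L|p|\big)\le L^{-C}.$$
*Then there are polynomials $g,b$ with $\deg g+\deg b\le k$ and $\|p^*-gb\|\le\|p^*\|/L$ such that, outside a set of measure at most $1/L$,*
$$\mathrm{sign}(p)=\mathrm{sign}(g)\qquad\text{and}\qquad\mathrm{sign}(p^*)=\mathrm{sign}(g)\,\mathrm{sign}(b).$$

We use one result from commutative algebra.

**Fact 3.4 ([ESS19, Theorem 2.2]).** *Let $R$ be a nonnegatively graded commutative algebra whose degree-zero part is a field of characteristic zero. Suppose that for every nonzero homogeneous $u$ of positive degree there is a homogeneous derivation $\partial$ of negative degree with $\partial u\neq0$. Then $R$ is a polynomial ring, possibly in infinitely many variables. In particular, $R$ is a unique factorization domain.*

*Proof of Theorem 3.3.* Suppose not. For each integer $n$, take a counterexample $(d_n,L_n,\mu_n,p_n,p_n^*)$ with $C=n$. Fix a nonprincipal ultrafilter on $\mathbb N$, and say "for almost all $n$" to mean for a set of $n$ in it. We drop the index $n$ from the notation. All exponents $i,i_1,i_2,\dots$ below are independent of $n$.

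*Step 1: the ring.* Consider sequences of polynomials $u\in\mathbb R[x_1,\dots,x_d]$ whose degrees are bounded independently of $n$. Call such a sequence

- *moderate* if, for some $i$, we have $\|u\|_c\le L^i$ for almost all $n$;
- *negligible* if, for every $i$, we have $\|u\|_c\le L^{-i}$ for almost all $n$.

Since $2\le d\le L$, the moderate sequences form a ring and the negligible ones form an ideal in it. Let $R$ be the quotient, graded by degree.

By the ultrafilter property, a nonzero element of $R$ satisfies $\|u\|_c\ge L^{-i}$ for some $i$ and almost all $n$. Hence $R_0$ is a field containing $\mathbb R$. Now let $u\ne0$ be homogeneous of positive degree. For each $n$, choose a variable in a monomial of $u$ whose coefficient has the largest absolute value. Differentiating in these variables is a derivation of $R$ of degree $-1$, and it does not annihilate $u$. By Fact 3.4, $R$ is a unique factorization domain.

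Lemma 2.2, Fact 2.1(a) and Markov's inequality give the following principle.

> $(\star)$ Let $u\neq0$ and $e=0$ in $R$. For every $i$ there is $i'$ such that, for almost all $n$, both $|u|\ge L^{-i'}$ and $|e|\le|u|/2$ hold outside a set of measure $L^{-i}$.

We have $p^*\ne0$ in $R$. Also $p\ne0$, since otherwise $(\star)$ with $u=p^*$ and $e=Lp$ contradicts the hypothesis. So we can write
$$p=ga,\qquad p^*=gb,$$
where $a$ and $b$ have no common nonunit factor in $R$. Choose representatives of $g,a,b$ whose degrees equal their degrees in $R$. Then $\deg g+\deg b\le k$. By $(\star)$, for every $i$ and almost all $n$,
$$|p-ga|\le|ga|/2\quad\text{and}\quad|p^*-gb|\le|gb|/2\qquad\text{outside a set of measure }L^{-i}.\tag{1}$$

*Step 2: $a$ has nearly constant sign.* Suppose that, for almost all $n$, the set $S=\{a>0\}$ has measure between $1/(2L)$ and $1-1/(2L)$. Take $Y$ and $v$ from Lemma 2.3. For some $i_1$,
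$$\Pr[a(Y)>0\ge a(Y+v)]\ge L^{-i_1}.$$

The map $u(x)\mapsto u(x+tv)$, $t\mapsto t$, is an automorphism of $R[t]$, with inverse given by $-v$. Since $a$ and $b$ are coprime in $R[t]$, so are $a(x+tv)$ and $b(x+tv)$. By Gauss's lemma they remain coprime over the fraction field of $R$. Clearing denominators in Bézout's identity gives $U,V\in R[t]$ and $0\ne r\in R$ with
$$U(x,t)\,a(x+tv)+V(x,t)\,b(x+tv)=r(x).\tag{2}$$
For representatives, (2) holds up to a polynomial in $(x,t)$ with negligible coefficients.

The density of $Y$ is at most $2\mu$. By $(\star)$ and Markov's inequality, there is $i_2$ such that, with probability at least $L^{-i_1}/2$,
$$a(Y)>0\ge a(Y+v),\qquad |Y|\le L^{i_2},\qquad|r(Y)|\ge L^{-i_2}.$$
Fix such a $Y$, and take $t_0\in[0,1]$ with $a(Y+t_0v)=0$. For some $i_3$, the function $V(Y,t)$ and the $t$-derivatives of $a(Y+tv)$ and $b(Y+tv)$ are bounded by $L^{i_3}$ on $[0,1]$. The error term in (2) is at most $L^{-i_2}/2$. Therefore
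$$|b(Y+t_0v)|\ge L^{-i_2-i_3}/2.$$
By the derivative bounds, $Y+tv$ lies in the set $G=\{|b|\ge4L|a|\}$ for all $t$ in an interval of length $L^{-i_4}$.

Average over $t\in[0,1]$, using that each $Y+tv$ has density at most $2\mu$. This gives $\mu(G)\ge L^{-i_5}$. At any point of $G$ where the inequalities in (1) hold,
$$|p^*|\ge|gb|/2\ge2L|ga|\ge L|p|.$$
Hence $\mu(|p^*|\ge L|p|)\ge L^{-i_5}/2$ for almost all $n$. This contradicts the upper bound $L^{-n}$.

*Step 3: conclusion.* By Step 2, after possibly negating all of $g,a,b$, we have $\mu(a\le0)\le1/(2L)$ for almost all $n$. Together with (1), this gives both sign identities outside a set of measure $1/L$. Finally, $p^*-gb$ is negligible, so Lemma 2.2 gives $\|p^*-gb\|\le\|p^*\|/L$. Thus almost every chosen instance satisfies the conclusion, a contradiction. ∎

### 3.2 Existence of a Constant-Degree Certificate

We now choose the features. We allow auxiliary features $\psi_p:\mathbb R^d\to\mathbb R^{N_0}$, which are specified in each application. For a parameter $L\ge d$, fix constants in the following order.

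- Let $C\ge4$ be valid for Theorem 3.3.
- Using Fact 2.1(a) and Lemma 2.2, choose $C_1$ so that $\tau=L^{-C_1}$ satisfies $\mu(|p^*|\le L\tau)\le L^{-C}/2$.
- Let $D=\lceil C_1+2(C+1)/\alpha\rceil+1$.

None of $C,C_1,D$ depends on $L$. With $\bar p=\max(|p|,\tau)$, set
$$\phi_p=\left(\frac{m_{kD}}{\bar p^{\,D}},\ \frac{\psi_p}{\bar p^{\,1/2}}\right),\qquad N=\binom{d+kD}{kD}+N_0,\qquad\lambda=L^{-D-1}.$$

Call $L$ *admissible* if $\mathbf E|\psi_p|^8\le L$ for all $p$ and $L\ge(d+N_0+A)^K$. Here $K$ is a large constant, chosen last. In particular, we may assume $8N\le\sqrt L$, $4A\le L$ and $1+d^{c_k}\le\sqrt L$.

**Lemma 3.5.** *Let $L$ be admissible, and let $p$ be dominant with $\|p\|_c\le1$. Then*

- *(a) $\mu\big(|p^*|\ge L|p|\ \text{ or }\ |p|<\tau\big)\le L^{-C}$;*
- *(b) $\mathbf E[\langle z,\psi_p\rangle^2\,y\,\mathrm{sign}(p)]\ge-|z|^2/L$ for every $z\in\mathbb R^{N_0}$.*

*Proof.* (a) Let $\rho=|p^*|/\bar p$. Let $z$ be the coefficient vector of $(p^*)^D$, padded with zeros. Then $\langle z,\phi_p\rangle^2=\rho^{2D}$. Also $|z|^2\le N^D$, so $4N\lambda|z|^2\le1$. We have
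$$z^\top\mathbf M_p(p^*)z=\mathbf E[\beta\bar p\rho^{2D+1}],\qquad z^\top\mathbf M_p(p)z\le\mathbf E[\beta\bar p\rho^{2D}].$$
Dominance therefore gives
$$\mathbf E\big[\beta\,\bar p\,\rho^{2D}(\rho-4N)\big]\le1.$$

The integrand is everywhere at least $-\bar p\,(4N)^{2D+1}\ge-\bar p\,L^{D+1/2}/2$. Where $\rho\ge L$, it is at least $\beta\tau L^{2D+1}/2$. Since $\mathbf E\bar p\le\sqrt L$, we obtain
$$\mathbf E[\beta\,\mathbf 1\{\rho\ge L\}]\le2L^{C_1-D}<L^{-2(C+1)/\alpha}\le\big(L^{-C}/4A\big)^{2/\alpha}.$$
By Lemma 2.4, $\mu(\rho\ge L)\le L^{-C}/2$.

So, outside a set of measure $L^{-C}$, we have both $\rho<L$ and $|p^*|>L\tau$. At such a point $\bar p>|p^*|/L>\tau$. Hence $\bar p=|p|$ and $|p^*|<L|p|$.

(b) Dominance and Fact 3.1 give $\mathbf M_p(p)\succeq-\lambda I$. On the second block of features this reads
$$\mathbf E[\langle z,\psi_p\rangle^2\,y\,p/\bar p]\ge-\lambda|z|^2.$$
The functions $p/\bar p$ and $\mathrm{sign}(p)$ differ by at most 1, and only where $|p|<\tau$. By (a) and Cauchy–Schwarz, exchanging them costs at most $|z|^2L^{1/4}L^{-C/2}$. Finally, $\lambda+L^{1/4-C/2}\le1/L$. ∎

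### 3.3 Efficiently Computing the Certificate

The certificate is a matrix $Z\succeq0$, representing the nonnegative weight $\phi_p^\top Z\phi_p$. Let $\widehat{\mathbf M}$ be the empirical version of the linear map $\mathbf M_p$. Call it *accurate* if
$$\|\widehat{\mathbf M}(u)-\mathbf M_p(u)\|_{\mathrm{op}}\le\lambda/8\qquad\text{whenever }\|u\|_c\le1.$$
Define $Z$ as follows.

- If $\widehat{\mathbf M}(p)$ has a unit eigenvector $z$ with eigenvalue below $-\lambda/4$, put $Z=zz^\top$.
- Otherwise put $H=\widehat{\mathbf M}(p)+\frac\lambda2I$ and $Z=H^{-1}/\mathrm{tr}(H^{-1})$.

**Lemma 3.6.** *If $\|p\|_c\le1$, the estimate $\widehat{\mathbf M}$ is accurate, and $p$ is not dominant, then*
$$\big\langle Z,\ \widehat{\mathbf M}(p^*)-\widehat{\mathbf M}(p)\big\rangle\ge\lambda/8.$$

*Proof.* In the first case, $z^\top\widehat{\mathbf M}(p^*)z\ge-\lambda/8$ by Fact 3.1, and the claim follows.

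In the second case, $H\succeq\frac\lambda4I$. Hence $\mathrm{tr}(H^{-1})\le4N/\lambda$ and $\langle H^{-1},\widehat{\mathbf M}(p)\rangle\le N$. Also $H\preceq\mathbf M_p(p)+\lambda I$. As $p$ is not dominant, some $z$ satisfies $z^\top\mathbf M_p(p^*)z>4N\,z^\top Hz$.

The matrix $H^{-1/2}\mathbf M_p(p^*)H^{-1/2}$ is thus positive semidefinite with an eigenvalue above $4N$, so its trace exceeds $4N$. Replacing $\mathbf M_p$ by $\widehat{\mathbf M}$ changes this trace by at most $\frac\lambda8\mathrm{tr}(H^{-1})\le N/2$. Therefore
$$\langle H^{-1},\widehat{\mathbf M}(p^*)-\widehat{\mathbf M}(p)\rangle\ge2N.$$
Dividing by $\mathrm{tr}(H^{-1})$ leaves at least $\lambda/2$. ∎

## 4 Learning the Optimal PTF via Online Gradient Descent

All of our algorithms come from the next theorem. The index $j$ records known orthogonality of the target, and $j=-1$ means that none is assumed.

**Theorem 4.1 (Learning up to a Divisor).** *Let $L$ be admissible, and suppose that $p^*$ is orthogonal to $\mathcal P_j$ for a known $j\in\{-1,\dots,k-1\}$. Algorithm 1 uses $L^{O(1)}$ samples, operations and evaluations of $\psi$. With probability at least $0.98$, its list contains a polynomial $p$ for which $h=\mathrm{sign}(p)$ and some polynomials $g,b$ satisfy:*

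- *(i) $\deg g+\deg b\le k$ and $\|p^*-gb\|\le\|p^*\|/L$;*
- *(ii) $h=\mathrm{sign}(g)$ and $hf=\mathrm{sign}(b)$, outside a set of measure $1/L$;*
- *(iii) $\deg g>j$;*
- *(iv) $\mathbf E[\langle z,\psi_p\rangle^2\,y\,h]\ge-|z|^2/L$ for all $z$.*

By Fact 2.1(b) and admissibility, there is a known $B=L^{O(1)}$ with $\mathbf E[|m_k|^2|\phi_p|^4]\le B^2$ for all $p$. Put $G=B+1$ and $T=\lceil(24G/\lambda)^2\rceil+1$.

> **Algorithm 1: Learning PTFs with Tsybakov Noise**
>
> 1. Estimate $\Sigma=\mathbf E[m_jm_k^\top]$ by its empirical version $\widehat\Sigma$. Let $\mathcal V=\{u\in\mathcal P_k:\|u\|_c\le1,\ |\widehat\Sigma u|\le\tau/L\}$, omitting the second constraint if $j=-1$. Set $p_1=0$.
> 2. For $t=1,\dots,T$:
>    - Use fresh samples to form $\widehat{\mathbf M}_t$ for the candidate $p_t$, and compute $Z_t$ as in Section 3.3.
>    - Set $\ell_t(u)=-\langle Z_t,\widehat{\mathbf M}_t(u)\rangle$.
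>    - Let $p_{t+1}$ be the projection of $p_t-\frac{2}{G\sqrt t}\nabla\ell_t$ onto $\mathcal V$.
> 3. Return $p_1,\dots,p_T$.

*Proof of Theorem 4.1.* With $n$ samples, the empirical estimate of the tensor $\mathbf E[y\,m_k\otimes\phi_p\otimes\phi_p]$ has expected squared Frobenius error at most $B^2/n$. So $n=O(TB^2/\lambda^2)$ samples per round make all $T$ estimates accurate with probability $0.99$. Likewise, $L^{O(1)}$ samples give $\|\widehat\Sigma-\Sigma\|_{\mathrm{op}}\le\tau/L$ with probability $0.99$. Assume both events. Then $p^*\in\mathcal V$.

Each $Z_t$ is positive semidefinite with trace 1, so the linear loss $\ell_t$ has gradient norm at most $G$. The set $\mathcal V$ is convex with diameter at most 2. The regret bound for online gradient descent [Haz16, Theorem 3.1] gives
$$\sum_{t\le T}\big(\ell_t(p_t)-\ell_t(p^*)\big)\le3G\sqrt T<T\lambda/8.$$
By Lemma 3.6, some iterate $p=p_t$ is dominant. Lemma 3.5(a) and Theorem 3.3 give (i) and (ii), and Lemma 3.5(b) gives (iv).

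For (iii), suppose that $g\in\mathcal P_j$. Since $p\in\mathcal V$, Lemma 2.2 gives
$$|\mathbf E[pg]|\le2\tau\|g\|_c/L\le2\tau\|g\|/\sqrt L.$$
On the other hand, $pg\ge0$ outside a set of measure $1/L$. By Cauchy–Schwarz and Fact 2.1(a),
$$\mathbf E[pg]\ge\mathbf E|pg|-2\|pg\|/\sqrt L\ge\mathbf E|pg|/2.$$
Each of the events $|p|\ge\tau$ and $|g|\ge\Omega(\|g\|)$ has probability at least $3/4$. Hence $\mathbf E[pg]=\Omega(\tau\|g\|)$. As $g\neq0$, the two bounds conflict once $K$ is large. ∎

To output one hypothesis, we choose the classifier $\pm\mathrm{sign}(p_t)$ with the least error on $L^{O(1)}$ fresh samples. With probability $0.99$, its error is within $1/L$ of the best on the list. By Lemma 2.4, excess error below $(\epsilon/2A)^{2/\alpha}$ implies accuracy $\epsilon$. So it suffices below to exhibit one good classifier on the list.

*Proof of Theorem 1.3.* Take $\psi_p=0$ and let $L$ be a large enough polynomial in the parameters.

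For (a), take $j=k-1$. Then $\deg g=k$, so $b$ is constant. For (b), take $j=0$ and $L\ge1/\sigma$. Then $g$ is not constant, so irreducibility forces $b$ to be constant. In both cases (ii) shows that $h$ or $-h$ is $1/L$-close to $f$. ∎

We next drop orthogonality. For $\gamma\in(0,1/2]$, define
$$\Delta=\sup\{\mu(b<0):\ b\text{ is a }\sigma\text{-divisor of }p^*\text{ and }\mu(b<0)<\gamma\}.$$

**Theorem 4.2 (Arbitrary Targets).** *Let $\mu$ be isotropic log-concave, and suppose we are given $h_0$ with $\mathrm{err}(h_0)\le\mathrm{OPT}+\frac12(\gamma/4A)^{2/\alpha}$. Using $\mathrm{poly}(d,A,1/\gamma,1/\sigma,1/\epsilon)$ samples, operations and evaluations of $h_0$, we can find, with probability $0.97$, a degree-$k$ PTF with error at most $\mathrm{OPT}+\Delta+\epsilon$. If $f$ is $\gamma$-balanced and $p^*$ is $\sigma$-irreducible, the term $\Delta$ can be omitted.*

*Proof.* Take $j=-1$ and $\psi_p=\mathbf 1\{\mathrm{sign}(p)\ne h_0\}$. Let $L\ge1/\sigma$ be a large enough polynomial in the parameters.

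Since $\mathbf E[\psi_p^2\,y\,h]=\mathrm{err}(h_0)-\mathrm{err}(h)$, item (iv) gives $\mathrm{err}(h)\le\mathrm{err}(h_0)+1/L$. By Lemma 2.4, $s=\mu(h\ne f)$ is less than $\gamma/2$. By (ii),
$$|\mu(b<0)-s|\le1/L.\tag{3}$$
Thus $\mu(b<0)<\gamma$, and so $s\le\Delta+1/L$. This proves the first claim.

If $f$ is $\gamma$-balanced, then $g$ is not constant, because otherwise (ii) would give $s\ge\gamma-1/L$. If $p^*$ is also $\sigma$-irreducible, then $b$ is constant. This constant is positive because $\mu(b<0)<\gamma$. So $s\le1/L$. ∎

*Proof of Theorem 1.4.* The agnostic learner of [KOS08, Kan11] supplies $h_0$ in time $d^{\mathrm{poly}(A/\gamma)}$, with probability $0.99$. Part (a) then follows from Theorem 4.2.

For (b), put
$$R=\sqrt{2\ln(2A/\epsilon)},\qquad D_0=\lceil(21R/\alpha)^2\rceil,\qquad W=\sqrt{D_0}.$$
Let $\psi_p$ consist of the indicator used above and the orthonormal Hermite polynomials of degree at most $D_0$. Hypercontractivity gives $\mathbf E|\psi_p|^8\le N_0^4\,7^{4D_0}$. So we can take an admissible $L=d^{\Theta(D_0)}\,\mathrm{poly}(A/(\gamma\epsilon))$.

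We claim that $s\le\epsilon$. Replacing $\epsilon$ by a power of $\epsilon/2A$ then proves (b).

Suppose $s>\epsilon$. As in the previous proof, $g$ is not constant and $\mu(b<0)<\gamma$. Since $k=2$, the divisor $b$ is affine. By (3), $\mu(b<0)\ge\epsilon/2$. So $\{b<0\}=\{\xi>t\}$, where $\xi=\langle v,x\rangle$ for a unit vector $v$, and $t\le R$. Consider
$$q=\left(\frac{\xi+W}{R+W}\right)^{D_0}.$$

We have $q^2\le1$ when $-W\le\xi\le R$, and $q^2\le(\xi/W)^{2D_0}$ when $\xi<-W$. Since $\mathbf E[\xi^{2D_0}]\le D_0^{D_0}$, it follows that
$$\mathbf E[q^2\,\mathbf 1\{\xi\le t\}]\le2.$$
When $\xi\ge2R$, we have $q^2\ge(1+R/2W)^{2D_0}\ge2^{RW}$. This event has probability at least $e^{-6R^2}$, and $2A\le e^{R^2/2}$. By Lemma 2.4,
$$\mathbf E[q^2\beta\,\mathbf 1\{\xi>t\}]\ge2^{RW}e^{-13R^2/\alpha}\ge3.$$
Hence $\mathbf E[q^2\beta\,\mathrm{sign}(b)]\le-1$.

Moreover $\mathbf E[q^2]\le4^{D_0}$, and hypercontractivity gives $\mathbf E[q^4]^{1/2}\le12^{D_0}$. By (ii) and Cauchy–Schwarz,
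$$\mathbf E[q^2\,y\,h]\le-1+2\cdot12^{D_0}/\sqrt L.$$
By (iv), the same quantity is at least $-4^{D_0}/L$. For our choice of $L$, this is a contradiction. ∎

## 5 Statistical Query Lower Bounds

An SQ algorithm chooses functions of an example with values in $[-1,1]$, and receives their expectations up to an additive tolerance. We first show that a small region of flipped labels can be hidden from low-degree moments. Let $\xi\sim N(0,1)$ have density $\varphi$.

**Lemma 5.1.** *Let $S\subseteq\mathbb R$ have Gaussian measure at most $s$. Let $m\geq 1$, and suppose that either*

- *(a) $S\subseteq[-1,1]$ and $10m^2s\le\eta$, or*
- *(b) $C_0^m\sqrt s\le\eta$, for a suitable absolute constant $C_0$.*

*Then there is a function $u$ with $|u+2(1-\eta)\mathbf 1_S|\le\eta$ everywhere and $\mathbf E[u(\xi)\xi^i]=0$ for all $0\le i<m$.*

*Proof.* Let $P_0,P_1,\dots$ be the Legendre polynomials, orthonormal for Lebesgue measure on $[-W,W]$, where $W\ge1$. Define
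$$w(t)=\frac{\mathbf 1\{|t|\le W\}}{\varphi(t)}\sum_{i<m}P_i(t)\,\mathbf E[\mathbf 1_S(\xi)P_i(\xi)],\qquad u=2(1-\eta)(w-\mathbf 1_S).$$
Then $u$ is orthogonal under $\varphi$ to $P_0,\dots,P_{m-1}$. It remains to show that $|w|\le\eta/2$. For $i<m$, we have $|P_i|\le\sqrt m$ on $[-W,W]$, and $|P_i(t)|\le\sqrt m\,(2|t|/W)^i$ outside it.

In case (a), take $W=1$. Then $|w|\le5m^2s$.

In case (b), take $W=\sqrt m$. Then $\mathbf E[P_i(\xi)^2]\le2m\,4^m$, and $1/\varphi\le3e^{m/2}$ on $[-W,W]$. Cauchy–Schwarz gives $|w|\le2^{O(m)}\sqrt s$. ∎

*Proof of Theorem 1.5.* Write a point as $(x_0,x)\in\mathbb R\times\mathbb R^d$. For a unit vector $v$, put $\xi=\langle v,x\rangle$. The targets in the three cases are the signs of
$$x_0^2+\xi^2-r^2,\qquad x_0(\xi^2-r^2),\qquad x_0(r-\xi).$$
Each has the form $f_v=\chi(x_0)\,(1-2\cdot\mathbf 1\{\xi\in S_{x_0}\})$, where $\chi=1$ in the first case and $\chi=\mathrm{sign}(x_0)$ in the others. In each case, choose $r$ so that $\Pr[\xi\in S_{x_0}]=3\epsilon$.

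The last two polynomials have mean zero and are $\frac12$-balanced. The first is $\frac13$-irreducible. Indeed, its quadratic part has two eigenvalues equal to 1, whereas that of a product of two affine functions has at most one positive eigenvalue. So its squared distance from any such product is at least 2, while its squared norm is at most 8.

In the first case, every slice $S_{x_0}$ lies in $[-1,1]$ and has measure $O(\sqrt\epsilon)$. In the other two, every slice has measure $3\epsilon$. Lemma 5.1 gives functions $u_{x_0}$ for the stated values of $m$, using (a) in the first two cases and (b) in the third. Define a distribution $\mathcal D_v$ by
$$\mathbf E[y\mid x_0,x]=\chi(x_0)\,(1-\eta+U_v),\qquad U_v=u_{x_0}(\langle v,x\rangle).$$
Then $f_v\cdot\mathbf E[y\mid x_0,x]\in[1-2\eta,1]$, so this is Massart noise of rate at most $\eta$. Define $\mathcal D_0$ in the same way with $U_v$ replaced by 0.

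Random sampling gives a set $\mathcal S$ of $2^{\Omega(\sqrt d)}$ unit vectors with pairwise inner products at most $d^{-1/4}$ in absolute value. Expand in Hermite polynomials with $x_0$ fixed. For distinct $v,v'\in\mathcal S$, we get
$$\mathbf E[U_v^2]\le4,\qquad|\mathbf E[U_vU_{v'}]|\le4d^{-m/4}.$$
The same expansion shows that, for a slice of measure $s$, both $\langle v,x\rangle$ and $\langle v',x\rangle$ lie in it with probability at most $s^2+d^{-1/4}s\le s/2$. Hence $\Pr[f_v\ne f_{v'}]\ge3\epsilon$. No hypothesis is therefore $\epsilon$-close to two targets.

For any query, the difference between its expectations under $\mathcal D_v$ and $\mathcal D_0$ is $\mathbf E[\theta U_v]$, for a function $|\theta|\le1$ that does not depend on $v$. Suppose this difference exceeds $3d^{-m/8}$ in absolute value for $J$ vectors $v$. Sum the corresponding $U_v$ with suitable signs and apply Cauchy–Schwarz:
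$$9J^2d^{-m/4}\le4J+4J^2d^{-m/4}.$$
So $J\le d^{m/4}$.

Now let $v$ be uniform in $\mathcal S$, and let the oracle answer according to $\mathcal D_0$ whenever it may. Consider an algorithm making $Q$ queries of tolerance at least $3d^{-m/8}$, and fix its random bits. It receives the same answers, and gives the same output, for all but $Qd^{m/4}$ choices of $v$. Its success probability is thus at most $(Qd^{m/4}+1)/|\mathcal S|$. Since $m\le d^{1/3}$, we have $d^{m/4}=2^{o(\sqrt d)}$, and so $Q\geq 2^{\Omega(\sqrt d)}$. ∎

## A Omitted Proofs

### A.1 Proofs of Lemmas 2.2 and 2.3

Both proofs use the following estimate.

**Claim A.1.** *Let $X\sim\mu$, $0<\delta\le1/(20d)$ and $|z|\le1/9$. Then $(1-\delta)X+\delta z$ has density at most $e^{9d\delta}\mu\le2\mu$.*

*Proof.* At the point $x'=(1-\delta)x+\delta z$, the density is $(1-\delta)^{-d}\mu(x)$. Log-concavity and Fact 2.1(c) give
$$\mu(x')\ge\mu(x)^{1-\delta}\mu(z)^\delta\ge2^{-9d\delta}\mu(x).$$
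Finally, $(1-\delta)^{-d}\,2^{9d\delta}\le e^{9d\delta}$. ∎

*Proof of Lemma 2.2.* The upper bound follows from Fact 2.1(b).

For the lower bound, let $\delta=1/(20d)$, and let $Z$ be uniform on the centered cube of half-width $1/(9\sqrt d)$. By Claim A.1, $\mathbf E[u((1-\delta)X+\delta Z)^2]\le2\|u\|^2$. By Markov's inequality, there is a point $x$ with
$$|x|\le2\sqrt d\qquad\text{and}\qquad\mathbf E[u((1-\delta)x+\delta Z)^2]\le4\|u\|^2.$$
Expand $u$ in the orthonormal product Legendre basis for the uniform distribution on the cube $(1-\delta)x+\delta Z$. The coefficients have Euclidean norm at most $2\|u\|$. The cube has center of norm at most $2\sqrt d$ and side $d^{-O(1)}$. So each of the $d^{O(\ell)}$ basis polynomials of degree at most $\ell$ has coefficient norm $d^{O(\ell)}$. ∎

*Proof of Lemma 2.3.* Let $\delta=s/(100d)$, and let $Z$ be uniform in the centered ball of radius $1/9$. Define
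$$w(x)=\Pr[(1-\delta)x+\delta Z\in S],\qquad\kappa=\mathbf E[w(X)(1-w(X))].$$
Claim A.1, applied to $S$ and to its complement, gives $\mathbf E[w]\ge3s/4$ and $\mathbf E[1-w]\ge3s/4$.

Uniform distributions on two balls of radius $r$, with centers at distance $\theta$, have total variation distance at most $d\theta/r$. So $w$ is $(9d/\delta)$-Lipschitz. Put $S_1=\{w\le1/3\}$ and $S_2=\{w\ge2/3\}$, and let $S_3$ be the rest. Then
$$\mathrm{dist}(S_1,S_2)\ge\delta/(27d),\qquad\kappa\ge\tfrac29\,\mu(S_3).$$

Also $\mathbf E[w]\le\mu(S_2)+3\kappa$, and symmetrically $\mathbf E[1-w]\le\mu(S_1)+3\kappa$. So either $\kappa\ge s/12$, or both $S_1$ and $S_2$ have measure at least $s/2$. Using Fact 2.1(d) in the latter case, we get $\kappa=\Omega(s^3/d^3)$ in both.

With $Z'$ an independent copy of $Z$,
$$\kappa=\Pr[(1-\delta)X+\delta Z\in S,\ (1-\delta)X+\delta Z'\notin S].$$
Fix values $z,z'$ for which the conditional probability is at least $\kappa$. Set $Y=(1-\delta)X+\delta z$ and $v=\delta(z'-z)$. The density bound for $Y+tv$ is Claim A.1 at the point $(1-t)z+tz'$. ∎

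### A.2 Proof of Lemma 2.4

This estimate is standard [Tsy04]. Assume $\mu(S)>0$, and put $t=(\mu(S)/2A)^{1/\alpha}\le1/2$. The noise condition gives $\mu(\beta\le2t)\le At^\alpha=\mu(S)/2$. Hence
$$\mathbf E[\beta\mathbf 1_S]\ge t\,\mu(S)\ge(\mu(S)/2A)^{2/\alpha}.$$
The second claim follows from $\mathrm{err}(h)-\mathrm{OPT}=\mathbf E[\beta\,\mathbf 1\{h\ne f\}]$. ∎

### A.3 Perturbed Polynomials Are Irreducible

**Lemma A.2.** *Let $k\ge2$, $d\ge3$, $\Lambda\ge1$ and $\rho,\delta\in(0,1)$. Add independent $N(0,\rho^2)$ noise to the coefficients of an arbitrary form of degree $k$. With probability $1-\delta$, every $p^*\in\mathcal P_k$ that has the resulting degree-$k$ part and satisfies $\|p^*\|_c\le\Lambda$ is $\sigma$-irreducible, where $1/\sigma=\mathrm{poly}(d,\Lambda,1/\rho,1/\delta)$.*

The lower-order terms are free, so the target may be centered after the perturbation.

*Proof.* Let $\pi(u)\in\mathbb R^{\binom{k+2}2}$ be the degree-$k$ part of $u$ with $x_4,\dots,x_d$ set to zero. If $g$ and $b$ are nonconstant and $\deg g+\deg b\le k$, then $\pi(gb)$ is a product of ternary forms, possibly zero, of degrees $i$ and $k-i$ for some $1\le i<k$. Such products lie in a variety of dimension at most
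$$\binom{i+2}2+\binom{k-i+2}2-1=\binom{k+2}2-i(k-i).$$
So some nonzero polynomial $\Phi$, depending only on $k$, vanishes on all of them.

Under the perturbation, the top Hermite component of $\Phi(\pi(p^*))$ has $L_2$ norm $\Omega(\rho^{\deg\Phi})$. By Fact 2.1(a), with probability $1-\delta$ we have $1/|\Phi(\pi(p^*))|\le\mathrm{poly}(1/\rho,1/\delta)$. On the ball of radius $\Lambda+1$, the function $\Phi$ is $\mathrm{poly}(\Lambda)$-Lipschitz. Therefore $\|p^*-gb\|_c\ge1/\mathrm{poly}(\Lambda,1/\rho,1/\delta)$ for all such $g$ and $b$. Lemma 2.2 converts this into the required bound in $L_2(\mu)$. ∎
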